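\documentclass[a4paper,USenglish,cleveref,autoref,thm-restate]{lipics-v2021}

\hideLIPIcs
\nolinenumbers

\usepackage{tikz}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\sqn}[1]{\norm{#1}^2}
\DeclareMathOperator{\spn}{span}

\title{An Elementary Proof of the Communication Lower Bound for Nonuniformly Convex Consensus Optimization}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{An Elementary Lower Bound for Nonuniformly Convex Consensus Optimization}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Distributed algorithms}
\keywords{Decentralized optimization, communication rounds, time-varying networks}

\begin{document}

\maketitle

\begin{abstract}
We consider $n$ nodes that minimize the average of their private convex functions over a network whose edges change in every round.
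Yarmoshik and Klimenko proved that reaching accuracy $\eps$ can take $\Omega\big(\chi_\cG\sqrt{\kappa_g}\,\log\frac{n}{\chi_\cG}\log\frac1\eps\big)$ communication rounds, where $\chi_\cG$ and $\kappa_g$ are the condition numbers of the network and of the average function.
Their proof combines two expanders, star gadgets and a rerouting of edges.
We give a short, self-contained proof in which the network is a single explicit bipartite graph, relabeled between rounds.
The graph is simple and unweighted, and its spectral gap is bounded by the Cauchy--Schwarz inequality.
The proof covers every $\chi_\cG\ge 42$ and every $n\ge 4\chi_\cG$.
\end{abstract}

\section{Introduction}

In consensus optimization, each of $n$ nodes has access to the gradients of one function $f_i$, and every node has to approximate the solution $x^*$ of
\begin{equation}\label{eq:prob}
  \min_x\ f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x).
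\end{equation}
A typical example is the training of one model on data held by several parties.
The nodes talk to their neighbors in synchronous rounds, and the communication graph may be different in each round.
The \textit{communication complexity} $N_\cG$ of an algorithm is the number of rounds it uses.

This number depends on the condition number $\chi_\cG$ of the network and on what is assumed about the functions.
In the \textit{uniform} setup all $f_i$ are $L_l$-smooth and $\mu_l$-strongly convex, and the optimal complexity is $\Theta(\chi_\cG\sqrt{\kappa_l}\log\frac1\eps)$ with $\kappa_l=L_l/\mu_l$ \cite{kovalev2021lower}.
The \textit{nonuniform} setup is described by the constants $L_g,\mu_g$ of the average $f$.
Their ratio $\kappa_g=L_g/\mu_g$ can be far smaller than $\kappa_l$, so one would like to have the same rate with $\kappa_g$ in place of $\kappa_l$.
Yarmoshik and Klimenko \cite{YK26} showed that this is impossible: an extra factor $\log(n/\chi_\cG)$ must be paid.

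\subsection{Contribution}

We give a simpler proof of their theorem, in the following explicit form.
Logarithms are natural.

\begin{theorem}\label{thm:main}
Let $\chi_\cG\ge 42$, $\kappa_g>1$ and $\eps,R>0$, and let $n\ge 4\chi_\cG$ be an integer.
There is a problem \eqref{eq:prob} on $n$ nodes, with network condition number $\chi_\cG$, global condition number $\kappa_g$ and $\norm{x^*}=R$, on which every distributed first-order algorithm needs
\begin{equation}\label{eq:explicit}
  N_\cG\ \ge\ \frac{1}{336}\,\chi_\cG\left(\sqrt{\kappa_g}-1\right)\log\frac{n}{\chi_\cG}\,\log\frac R\eps
\end{equation}
communication rounds to find an $\eps$-solution.
In particular, for a suitable $R$ (one can take $R=1$ if $\kappa_g\ge4$), and with an absolute implied constant,
\begin{equation}\label{eq:omega}
  N_\cG=\Omega\left(\chi_\cG\sqrt{\kappa_g}\,\log\frac{n}{\chi_\cG}\,\log\frac1\eps\right).
\end{equation}
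\end{theorem}

The bound \eqref{eq:omega} is \cite[Theorem~1]{YK26}, where it is proved for $\chi_\cG\ge886$ and for $n$ of a special form.
Its restatement with $\log(L_l/L_g)$ in place of $\log(n/\chi_\cG)$ also follows, see \Cref{rem:local}.

The difficulty is to find a well-conditioned network that information needs $\Omega(\chi_\cG\log(n/\chi_\cG))$ rounds to cross.
In \cite{YK26} the logarithm is the diameter of a Margulis expander, and the factor $\chi_\cG$ comes from a rotating star placed on each of its edges.
The stars damage the spectral gap.
It is repaired by overlaying a second expander, whose vertices are merged to fit $n$ and whose edges are rerouted so that they create no shortcuts.
An isoperimetric inequality then controls the degrees after rerouting.

None of these steps is needed here.
Our logarithm is the time that the set of informed nodes takes to fill the network when it grows by a factor $1+O(1/\chi_\cG)$ per round.
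Such slow growth can be enforced by permuting the vertices of one graph of diameter four.
The network part of the proof consists of two short lemmas, one for the spectrum of this graph and one for the growth.
The optimization part is the standard zero-chain argument, which we include in full.
The proof uses no outside result beyond basic linear algebra.

\section{Related Work}

Lower bounds for \eqref{eq:prob} usually start from Nesterov's quadratic chain \cite{nesterov2004introduction}.
Arjevani and Shamir \cite{arjevani2015communication} divided its terms between two parties, so that each new coordinate costs an exchange of messages.
Scaman et al.\ \cite{scaman2017optimal} placed the parties at the ends of a path and obtained the optimal bound for static networks in the uniform setup.
Our objective and its analysis follow these works.

For time-varying networks, Kovalev et al.\ \cite{kovalev2021lower} replaced the path by a star that gets a new center in every round, which delays a message for $\Omega(\chi_\cG)$ rounds.
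Huang and Yuan \cite{huang2022optimal} used sun-shaped graphs, in which a rotating set of centers is adjacent to all other nodes.
Our network is another version of the rotating star with many centers, but each center sees only a small share of the leaves.
The idea of choosing the next graph according to the set of nodes already informed is present in \cite{YK26}.
It is also familiar from lower bounds for flooding in dynamic networks, such as the spooling graph of \cite{dinitz2015smoothed}.

In the nonuniform setup, the Mudag method \cite{ye2023multi} achieves the $\sqrt{\kappa_g}$ dependence on static networks at the price of logarithmic factors.
A static lower bound with the factor $\log(L_l/L_g)$ was announced in \cite{KovKupRog26}.
As described in \cite{YK26}, it uses an expander whose edges are replaced by paths.
The paper \cite{YK26} carries this approach over to time-varying networks and contains the only earlier proof of \eqref{eq:omega} that we know of.

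\section{Preliminaries}

The model and the terminology are those of \cite{YK26}.

\subsection{Basic Definitions}

\textbf{Communication graphs.}
All our graphs are undirected, simple and unweighted.
The Laplacian $\cL_G$ of a graph $G$ on $n$ vertices is given by $z^\top\cL_G z=\sum_{\{u,v\}\in E_G}(z_u-z_v)^2$, and its eigenvalues are $0=\lambda_1(G)\le\dots\le\lambda_n(G)$.
Since $(z_u-z_v)^2\le 2z_u^2+2z_v^2$, the eigenvalue $\lambda_n(G)$ is at most twice the maximum degree.

\medskip\noindent
\textbf{Smoothness and strong convexity.}
A quadratic function with Hessian $H$ is $L$-smooth and $\mu$-strongly convex if $\mu I\preceq H\preceq LI$.
The best such constants for $f$ are $L_g$ and $\mu_g$, and the best constants valid for all $f_i$ at once are $L_l$ and $\mu_l$.
Like the hard instances of \cite{scaman2017optimal,kovalev2021lower,YK26}, ours is an infinite chain, defined on the space $\ell_2$ of square-summable sequences.
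\Cref{rem:finite} transfers it to $\R^d$.

\medskip\noindent
\textbf{Time-varying networks.}
A network is a sequence $\cG=\{G^{(t)}\}_{t\ge1}$ of connected graphs on the node set $[n]$, and the communication matrix of round $t$ is $\cL_{G^{(t)}}$.
The network has condition number $\chi_\cG=\bar\lambda/\underline\lambda$ if $0<\underline\lambda\le\lambda_2(G^{(t)})$ and $\lambda_n(G^{(t)})\le\bar\lambda$ for all $t$.

\medskip\noindent
\textbf{Infection.}
An infection started at $S\subset[n]$ is the sequence of sets $S=U_0\subset U_1\subset\cdots$, where $U_{t}$ consists of $U_{t-1}$ and all its neighbors in $G^{(t)}$.
So $U_t$ is the set of nodes that a message from $S$ can reach in $t$ rounds.

\subsection{Computation Model}

Node $i$ has a memory $\cM_i$, which initially equals $\{0\}$.
A \textit{distributed first-order algorithm} makes steps of two kinds, in any order and simultaneously at all nodes.
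A local step is
\begin{equation}\label{eq:local}
  \cM_i\leftarrow\spn\big(\cM_i\cup\{\nabla f_i(x):x\in\cM_i\}\big),
\end{equation}
and the $t$-th communication round is
\begin{equation}\label{eq:comm}
  \cM_i\leftarrow\spn\Big(\cM_i\cup\bigcup_{j:\ \{i,j\}\in E_{G^{(t)}}}\cM_j\Big).
\end{equation}
Multiplication by a communication matrix is a special case of \eqref{eq:comm}.
The algorithm has found an \textit{$\eps$-solution} when every $\cM_i$ contains a point within distance $\eps$ of $x^*$.
Only communication rounds count towards $N_\cG$.

\section{Main Result}

In a star, infected leaves can infect only the center.
If the center is then swapped with a healthy leaf, the infection gains just one node per round \cite{kovalev2021lower}.
We play the same game on a union of overlapping stars.
Before each round we pack the infected nodes into leaf positions that are adjacent to few centers.
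The number of new infections is then an $O(1/\chi_\cG)$ fraction of the number of old ones.

From now on we write $\chi=\chi_\cG\ge42$ and fix an integer $n\ge4\chi$.

\subsection{Graph Construction}

Put
\[
  m=\left\lceil 4\sqrt{n/\chi}\,\right\rceil,\qquad
  s=\left\lfloor\frac1m\left(n-\binom m2\right)\right\rfloor .
\]
Since $\sqrt{n/\chi}\ge2$, we have $8\le 4\sqrt{n/\chi}\le m\le4.5\sqrt{n/\chi}$, and so $\chi/21\le n/m^2\le\chi/16$.
Also $n/m-m\le s\le n/m-1$.
As $\chi/21-1\ge\chi/42\ge1$, these inequalities give
\begin{equation}\label{eq:params}
  m\le\frac{\chi m}{42}\le s,\qquad s+1\le\frac{\chi m}{16}.
\end{equation}

The graph $\Gamma$ has $n$ vertices.
Of these, $\binom m2$ are \textit{centers} $c_{ab}$, one for each pair $1\le a<b\le m$.
The other vertices are called \textit{leaves}, and they are divided into $m$ groups $V_1,\dots,V_m$ of size $s$ or $s+1$.
The center $c_{ab}$ is joined to every leaf in $V_a\cup V_b$, and there are no other edges (\Cref{fig:graph}).
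Thus all leaves of a group have the same $m-1$ neighbors.

\begin{figure}[h]
\centering
\begin{tikzpicture}
  \foreach \ga in {1,2,3,4}{
    \foreach \lf in {1,2,3}{
      \coordinate (l\ga\lf) at ({2.6*(\ga-1)+0.5*(\lf-2)},0);
    }
    \node at ({2.6*(\ga-1)},-0.45) {$V_{\ga}$};
  }
  \foreach \ga/\gb/\ps in {1/2/0,1/3/1,1/4/2,2/3/3,2/4/4,3/4/5}{
    \coordinate (c\ga\gb) at ({1.56*\ps},1.8);
    \node at ({1.56*\ps},2.2) {$c_{\ga\gb}$};
    \foreach \lf in {1,2,3}{
      \draw[gray] (l\ga\lf) -- (c\ga\gb) -- (l\gb\lf);
    }
    \fill (c\ga\gb) circle (2.2pt);
  }
  \foreach \lf in {1,2,3}{
    \fill[red] (l1\lf) circle (2.2pt);
    \foreach \ga in {2,3,4}{\fill (l\ga\lf) circle (2.2pt);}
  }
  \foreach \gb in {2,3,4}{\draw[red,thick] (c1\gb) circle (4.5pt);}
\end{tikzpicture}
\caption{The pattern of $\Gamma$, drawn with four groups of three leaves. The infected group $V_1$ (red) reaches only the circled centers. Before the next round, the nodes in these positions are moved to $V_2$.}
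\label{fig:graph}
\end{figure}

\begin{lemma}\label{lem:spectrum}
We have $\lambda_2(\Gamma)\ge\frac{m-1}{3}$ and $\lambda_n(\Gamma)\le\chi\cdot\frac{m-1}{3}$.
\end{lemma}

\begin{proof}
By \eqref{eq:params}, all degrees are at most $2(s+1)$, and $\lambda_n(\Gamma)\le4(s+1)\le\chi m/4\le\chi(m-1)/3$.

By the Courant--Fischer theorem, it remains to prove $z^\top\cL_\Gamma z\ge\frac{m-1}{3}\sqn z$ for all $z$ in some hyperplane of $\R^n$.
Let $\sigma_a=\sum_{v\in V_a}z_v$ and take the hyperplane $\sum_a\sigma_a=0$.
The edges at a center $c=c_{ab}$ contribute
\begin{equation}\label{eq:star}
\begin{aligned}
  \sum_{v\in V_a\cup V_b}(z_v-z_c)^2
  &\ge\sum_{v\in V_a\cup V_b}z_v^2+2s\,z_c^2-2z_c(\sigma_a+\sigma_b)\\
  &\ge\sum_{v\in V_a\cup V_b}z_v^2+\frac s2\,z_c^2-\frac{2}{3s}(\sigma_a+\sigma_b)^2,
\end{aligned}
\end{equation}
where we used $2\alpha\beta\le\frac{3s}{2}\alpha^2+\frac{2}{3s}\beta^2$.
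Let $Z$ be the sum of $z_v^2$ over all leaves.
Using $\sum_a\sigma_a=0$, then the Cauchy--Schwarz inequality in each group, and then $m\le s$, we get
\[
  \sum_{a<b}(\sigma_a+\sigma_b)^2=(m-2)\sum_a\sigma_a^2\le(m-2)(s+1)Z\le(m-1)sZ .
\]
Now sum \eqref{eq:star} over all centers.
Each leaf occurs $m-1$ times, so
\[
  z^\top\cL_\Gamma z\ \ge\ (m-1)Z+\frac s2\sum_c z_c^2-\frac23(m-1)Z\ \ge\ \frac{m-1}{3}\sqn z. \qedhere
\]
\end{proof}

\subsubsection{Relabeling Procedure}

A \textit{copy} of $\Gamma$ is a graph on $[n]$ obtained by placing the $n$ nodes bijectively on the vertices of $\Gamma$.
By \Cref{lem:spectrum}, every sequence of copies is a network with condition number $\chi$.
We are therefore free to choose a new placement in each round.
Define
\begin{equation}\label{eq:rho}
  \rho=\left\lceil\frac{s}{2m}\log(m-1)\right\rceil\ \ge\ \frac{\chi}{168}\log\frac n\chi .
\end{equation}
The inequality follows from \eqref{eq:params} and $m-1\ge\sqrt{n/\chi}$.

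\begin{lemma}\label{lem:delay}
For any disjoint sets $S,T\subset[n]$ of size $s$, there are copies $G^{(1)},\dots,G^{(\rho)}$ of $\Gamma$ in which the infection started at $S$ satisfies $U_\rho\cap T=\emptyset$.
\end{lemma}

\begin{proof}
We choose the copies one at a time so that
\begin{equation}\label{eq:growth}
  U_t\cap T=\emptyset\qquad\text{and}\qquad|U_t|\le s\,e^{2mt/s}.
\end{equation}
This holds for $t=0$.
Suppose that it holds for some $t\le\rho-1$.
Then $s\le|U_t|\le(m-1)s$ by the definition of $\rho$.
Hence $g=\lceil|U_t|/s\rceil$ satisfies $g\le m-1$ and $g\le2|U_t|/s$.

To obtain $G^{(t+1)}$, place $U_t$ inside $V_1\cup\dots\cup V_g$, place $T$ inside $V_m$, and fill the remaining positions arbitrarily.
The newly infected nodes are the centers adjacent to the first $g$ groups.
None of them is in $T$, and there are at most $gm\le\frac{2m}{s}|U_t|$ of them.
Since $1+\frac{2m}s\le e^{2m/s}$, we obtain \eqref{eq:growth} for $t+1$.
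\end{proof}

\begin{proof}[Proof of \Cref{thm:main}]
Fix disjoint sets $S,T\subset[n]$ of size $s$.
For $j\ge0$, let $S_j=S$ if $j$ is even and $S_j=T$ if $j$ is odd.
Divide the communication rounds into phases $p=0,1,2,\dots$ of $\rho$ rounds each.
In phase $p$ use the graphs given by \Cref{lem:delay} for the pair $(S_p,S_{p+1})$.
This defines the network, which does not depend on the algorithm.

\medskip\noindent
\textbf{The objective.}
Write $\kappa=\kappa_g$.
For $x=(x_1,x_2,\dots)\in\ell_2$ and a constant $x_0>0$ chosen below, let
\begin{equation}\label{eq:fi}
  f_i(x)=\frac12\sqn x+\frac ns\cdot\frac{\kappa-1}{8}\sum_{j\ge0:\ i\in S_j}(x_{j+1}-x_j)^2 .
\end{equation}
Each term $(x_{j+1}-x_j)^2$ is held by exactly $s$ nodes, so the average is Nesterov's function
\[
  f(x)=\frac12\sqn x+\frac{\kappa-1}{8}\sum_{j\ge0}(x_{j+1}-x_j)^2 .
\]
Its Hessian is $I+\frac{\kappa-1}{4}A$, where $A$ is tridiagonal with $2$ on the diagonal and $-1$ next to it.
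We have $0\preceq A\preceq4I$, and long constant and long alternating vectors show that both bounds are sharp.
Thus $\mu_g=1$ and $L_g=\kappa$.

The equation $\nabla f(x)=0$ reads $x_{j-1}+x_{j+1}=\big(2+\frac4{\kappa-1}\big)x_j$ for $j\ge1$.
The number $q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\in(0,1)$ satisfies $q^{-1}+q=2+\frac4{\kappa-1}$, so the minimizer is $x^*_j=x_0q^j$.
Choose $x_0$ so that $\norm{x^*}=R$.
Let $X_j$ be the span of the first $j$ coordinate vectors, with $X_0=\{0\}$.
Then
\begin{equation}\label{eq:tail}
  \operatorname{dist}(x^*,X_j)=q^jR .
\end{equation}

At a point of $X_j$, the terms of the sum in \eqref{eq:fi} with index greater than $j$ have zero gradient.
The terms with index less than $j$ involve only the first $j$ coordinates.
Therefore
\begin{equation}\label{eq:chain}
  \nabla f_i(X_j)\subset X_j\qquad\text{whenever } i\notin S_j .
\end{equation}

\medskip\noindent
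\textbf{One coordinate per phase.}
Consider any moment at which $p\rho+t$ rounds have been completed, where $0\le t\le\rho$.
Let $U_t$ be the infected set of phase $p$, so that $S_p\subset U_t$ and $U_t\cap S_{p+1}=\emptyset$.
We claim that
\begin{equation}\label{eq:invariant}
  \cM_i\subset X_{p+1}\ \text{ for } i\in U_t,\qquad
  \cM_i\subset X_{p}\ \text{ for } i\notin U_t .
\end{equation}
This is true at the start.
A local step preserves it by \eqref{eq:chain}, because nodes in $U_t$ are not in $S_{p+1}$ and nodes outside $U_t$ are not in $S_p$.
For $t<\rho$, a communication round takes it from $t$ to $t+1$: all memories stay in $X_{p+1}$, and a node outside $U_{t+1}$ neither lies in $U_t$ nor has a neighbor there.
Finally, at $t=\rho$ all memories lie in $X_{p+1}$, which gives \eqref{eq:invariant} for phase $p+1$ and $t=0$.

\medskip\noindent
\textbf{Counting rounds.}
Suppose that an $\eps$-solution is found after $N_\cG$ rounds, and let $p=\lfloor N_\cG/\rho\rfloor$.
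By \eqref{eq:invariant}, the memories of the nodes in $S_{p+1}$ lie in $X_p$.
Hence $q^pR\le\eps$ by \eqref{eq:tail}, and
\[
  \log\frac R\eps\ \le\ p\log\frac1q\ =\ p\log\left(1+\frac{2}{\sqrt\kappa-1}\right)\ \le\ \frac{N_\cG}{\rho}\cdot\frac{2}{\sqrt\kappa-1}.
\]
Together with \eqref{eq:rho}, this proves \eqref{eq:explicit}.

If $\kappa\ge4$, then $\sqrt\kappa-1\ge\sqrt\kappa/2$, and $R=1$ gives \eqref{eq:omega}.
If $1<\kappa<4$, take $R=\eps^{-1/(\sqrt\kappa-1)}$, for which $(\sqrt\kappa-1)\log\frac R\eps=\sqrt\kappa\log\frac1\eps$.
\end{proof}

\begin{remark}[Local smoothness]\label{rem:local}
The terms of the sum in \eqref{eq:fi} involve disjoint sets of coordinates, and each has a Hessian of norm at most $4$.
Since $n\le m(s+m)\le2ms$, we get $L_l\le1+\frac{n}{2s}(\kappa-1)\le mL_g$.
Given a number $\Lambda\ge9$, choose $n=\lfloor\chi\lfloor\Lambda\rfloor^2/16\rfloor$.
Then $n\ge4\chi$ and $m\le\Lambda$.
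So there are problems with $L_l/L_g\le\Lambda$ that require $\Omega(\chi_\cG\sqrt{\kappa_g}\log\Lambda\log\frac1\eps)$ rounds.
\end{remark}

\begin{remark}[Finite dimension]\label{rem:finite}
\Cref{thm:main} also holds in $\R^d$ for all sufficiently large $d$.
As in \cite{lan2018optimal}, end the chain at a coordinate $D$ by replacing the term $(x_{D+1}-x_D)^2$ with $(1-q)x_D^2$ and deleting all later terms.
Then \eqref{eq:chain} and \eqref{eq:invariant} still hold, and the minimizer is $(x_0q^j)_{j\le D}$.
Normalize it to have norm $R$.
Its distance from $X_p$ tends to $q^pR$ as $D\to\infty$.
Only finitely many $p$ satisfy $q^pR>\eps$, so for large $D$ an $\eps$-solution still forces $q^pR\le\eps$.
The truncated $f$ is $1$-strongly convex and $\kappa$-smooth.
To make both constants sharp, add $\frac12y_1^2+\frac\kappa2y_2^2$ to every $f_i$, where $y_1,y_2$ are two new coordinates.
These coordinates vanish at the minimizer and in all memories.
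\end{remark}

\section{Conclusion}

On time-varying networks, the logarithmic cost of the nonuniform setup can be derived without graphs of large diameter.
It is enough to have one well-conditioned graph that contains sets of many sizes with few neighbors, and to move the informed nodes onto such a set before each round.

The simplification relies on this freedom of movement, so it gives no new proof of the static bound of \cite{KovKupRog26}.
Our graphs are also denser than the multigraphs of \cite{YK26}, with $\Theta(n\sqrt{n/\chi_\cG})$ edges instead of $O(n)$, although the theorem places no restriction on the number of edges.
A relabeling can change many edges at once, and we leave open the question raised in \cite{YK26} of whether the bound persists when only a few edges may change per round.

\end{document}
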